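# The Price of Minimax Optimality for Clock-Free Index Policies Under Heavy Tail Rewards

Claude

*Autonomous unpublished manuscript*

***Abstract*— An index policy for a stochastic multiarmed bandit scores each of $K$ actions from that action's own rewards and selects the highest score. For rewards with a bounded $p$th moment, $1<p\le 2$, Lee and Lim proposed a deterministic and a perturbed index policy with the minimax regret rate $K^{1-1/p}T^{1/p}$ over $T$ rounds. The gap-dependent bounds of both contain a term with an extra factor $K$. We determine, up to powers of $\ln K$, how far this factor can be reduced by minimax optimal clock-free index policies. Such policies may know $p$, $K$, and $T$, but they do not read the current round. First, every deterministic one pays $\Omega(K)$, whatever estimator it uses and even if it knows the moment bound. With $B$ fresh random bits per action and round, independent across actions, the factor is still $\Omega(2^{-B}K/\ln K)$. Second, we construct a policy that matches this bound up to a power of $\ln K$ without knowing the moment bound. In particular, the factor $K$ can be made polylogarithmic, and $\log_2K-O(\ln\ln K)$ bits are necessary and sufficient for this. The policy perturbs the index of a promising action downward for a limited number of selections.**

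***Index Terms*— Heavy-tailed rewards, index policies, lower bounds, minimax optimality, multiarmed bandits (MABs), randomized exploration.**

## I. Introduction

In a stochastic multiarmed bandit (MAB), an agent repeatedly selects one of $K$ actions and observes a random reward. Its regret is the expected reward lost over $T$ rounds by not always selecting the best action. A gap-independent bound controls the regret on the worst instance. A gap-dependent bound controls it through the differences between the mean rewards, and it should be small when only a few actions compete with the best one.

These two goals interact. The policy MOSS [2] attains the optimal worst-case order by shrinking its confidence intervals as $K$ grows. It shrinks them even when most actions are plainly bad, and it may then abandon the best action too early [6], [8]. Its heavy-tailed descendants have the same feature. The gap-dependent bounds of Robust MOSS [4], and of MR-UCB and MR-APE of Lee and Lim [1], all contain a term that is $K$ times the usual sum over the gaps. We call this multiplier the *overhead*.

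The work [1] raises a specific question. MR-UCB is deterministic, while MR-APE multiplies the same confidence width by an independent bounded perturbation, either positive or two-sided. The two policies receive bounds of the same order. Can a better estimator or confidence width remove the overhead? If not, can a perturbation remove it?

We show that the first answer is no and the second is yes. Like the policies of [1], our policy is *clock-free*: the index of an action depends on its own rewards and its own randomness, but not on the current round. Our contributions are as follows.

1) Every minimax optimal deterministic clock-free index policy has overhead $\Omega(K)$. With $B$ fresh independent random bits per action and round, the overhead is $\Omega(2^{-B}K/\ln K)$. Ties are broken in a fixed order, and the form of the index is unrestricted.
2) A similar bound holds with unlimited independent randomness if, on constant rewards, the index is not too often pessimistic and is not inflated after many selections. This gives $\Omega(K)$ for MR-APE with positive perturbations and $\Omega(K/\ln K)$ with symmetric ones.
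3) We construct a minimax optimal clock-free index policy with independent Bernoulli perturbations and polylogarithmic overhead. It keeps the leading gap-dependent term of [1] and needs only $p$, $K$, and $T$.
4) Varying its Bernoulli parameter matches the lower bound in 1) up to a power of $\ln K$, over the whole range from overhead $K$ to polylogarithmic overhead.

## II. Background

Fix $p\in(1,2]$ and let $q:=p/(p-1)$, so that $p+q=pq$. Action $a\in\{1,\dots,K\}$ has i.i.d. rewards with mean $r_a$, independently of the other actions. Let $\mathcal E(\nu)$ be the set of instances in which every reward $R$ satisfies $\mathbb E|R|^p\le\nu$. As in [3], we bound raw moments and allow different actions to have different noise laws.

Let $\star$ be an optimal action and let $\Delta_a:=r_\star-r_a$. Write $a_t$ for the action selected in round $t$ and $n_a(t)$ for the number of selections of $a$ in the first $t$ rounds. For a known horizon $T\ge K\ge2$, the regret is $\mathcal R_T:=\sum_a\Delta_a\mathbb E[n_a(T)]$. Set

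$$N:=T/K,\qquad \eta:=N^{-1/q},\qquad \ln_+(x):=\max(\ln x,1).$$

The minimax regret on $\mathcal E(1)$ has order $T\eta=K\eta^{1-q}=K^{1-1/p}T^{1/p}$ [3], [4]. Gap-dependent bounds will be expressed through

$$H:=\sum_{a\ne\star}\Delta_a^{1-q},\qquad H_{\ln}:=\sum_{a\ne\star}\ln_+^q(N\Delta_a^q)\,\Delta_a^{1-q}\ \ge H. \tag{1}$$

Both are infinite if the optimal action is not unique.

Consider a family of policies, one for each pair $(K,T)$. It is *minimax optimal* if $\mathcal R_T=O(T\eta)$ on $\mathcal E(1)$. It has *overhead* $\Lambda=\Lambda(K)\ge1$ if

$$\mathcal R_T=O(H_{\ln}+\Lambda H)\quad\text{on }\mathcal E(1). \tag{2}$$

The constants may not depend on $K$, $T$, or the instance. The bounds stated in [1] say that MR-UCB and MR-APE are minimax optimal with overhead $K$.

### A. Index Policies

In an *index policy*, action $a$ receives a seed $\omega_a$ at the start and a fresh draw $u_{t,a}$ in each round. These variables are uniform on $[0,1]$, mutually independent, and independent of the rewards. The index is

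$$I_{t,a}=\Phi_a(\omega_a,h_{t,a},t,u_{t,a})\in[-\infty,\infty] \tag{3}$$

where $h_{t,a}$ is the sequence of rewards observed from $a$ before round $t$. The measurable maps $\Phi_a$ may depend on $p$, $\nu$, $K$, and $T$. The largest index is selected, with ties going to the smallest label. The policy is *clock-free* if no $\Phi_a$ depends on $t$.

Gore and Kalyanakrishnan [9] showed that local indices which are recomputed only upon selection cannot give polylogarithmic regret on every instance. They noted that optimal index policies escape this either by reading the round or by resampling in every round. Their obstruction does not apply once the horizon is supplied, as it is here. We find a second obstruction, in the dependence on $K$, and quantify how much resampling removes it.

### B. Overhead Under Sub-Gaussian Noise

MOSS is known to perform poorly when one close competitor is accompanied by many bad actions [6], [8, Ch. 9]. Our hard instance is modeled on that example. The new point is that minimax optimality itself forces the failure, without any formula for the index.

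Lattimore obtained both kinds of optimality by using a bonus that decreases with the round [6] or depends on the counts of the other actions [7]. Neither is a clock-free index policy. Minimax optimal versions of Thompson sampling clip the sample [10], or draw it with probability $1/K$ and otherwise use the empirical mean [11]. We borrow the rarely successful coin from [11], but our default outcome is pessimistic.

### C. Overhead Under Heavy-Tailed Noise

Table I lists the closest results. Huang *et al.* [12] obtain both optimal orders with known $\nu$ under a sign condition on the tail of the optimal action. The works [13], [14], [15] study the cost of unknown moment parameters and the distributional assumptions that remove it. To our knowledge, no earlier policy combines the exact order $T\eta$ with (2) for $\Lambda=o(K)$ when $\nu$ is unknown and no such assumption is made.

**TABLE I. Regret Bounds and Prior Information**

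| Algorithm | Gap-dependent bound $O(\cdot)$ | Gap-independent bound $O(\cdot)$ | Tail information |
|---|---|---|---|
| Robust UCB [3] | $H\ln T$ | $T\eta(\ln T)^{1/q}$ | $p,\nu$ |
| Robust MOSS [4] | $\sum_{a\ne\star}\ln_+(N\Delta_a^q)\Delta_a^{1-q}+KH$ | $T\eta$ | $p,\nu$ |
| MR-UCB, MR-APE [1] | $H_{\ln}+KH$ | $T\eta$ | $p$ |
| Algorithm 1 | $H_{\ln}+(\ln (eK))^{2pq}H$ | $T\eta$ | $p$ |

The bounds of [1] are quoted as stated, and we do not rely on their proofs. The integral in [1, eq. (42)] has order $\Delta^{-2q}$ but is evaluated there as having order $\Delta^{-q}$. We avoid that step by updating estimates only at powers of two.

## III. Sub-Optimality of Index Policies

We prove one lower bound under either of two assumptions, each with a parameter $\gamma\in(0,1]$.

### A. Policies With Limited Fresh Randomness

*Assumption 1:* The policy is clock-free. For every action, seed, and history, the index equals its essential supremum with probability at least $\gamma$ over the fresh draw.

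Deterministic clock-free policies satisfy this with $\gamma=1$. So do clock-free policies that redraw an index only when its action is selected, since those draws can be stored in the seed. A clock-free policy that uses at most $B$ fresh fair bits per action and round satisfies it with $\gamma=2^{-B}$.

### B. Policies That Are Not Too Pessimistic

The second assumption allows continuous perturbations and indices that grow with time. It involves a tolerance $w:=C\eta$, where $C\ge1$ is the constant in Theorem 1 below.

*Assumption 2:* Each $\Phi_a$ is nondecreasing in $t$. Suppose that the history of $a$ consists of $s\ge0$ copies of a number $r\in[0,100w]$. Then, for every seed and round,

$$\mathbb P(I_{t,a}\ge r-w)\ge\gamma,\qquad\text{and}\qquad \mathbb P(I_{t,a}\le r+w)\ge\tfrac12\ \text{ if }s\ge T/4. \tag{4}$$

For example, a clock-free policy satisfies this with $\gamma=1/2$ if it tries each action once and the sample mean is thereafter a median of the index. This includes the clipped Gaussian sampler of [10].

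### C. The Lower Bound

Let $m$ be the least positive integer with $(1-\gamma)^m\le1/(4T)$. Then $m\le\lceil\ln(4T)/\gamma\rceil$, and $m=1$ when $\gamma=1$.

*Theorem 1:* Let $K\ge1000$, $T\ge K^4$, $C\ge1$, $C\eta\le1/200$, and $m\le K/4$. Suppose that an index policy satisfies Assumption 1 or Assumption 2, and that $\mathcal R_T\le CT\eta$ on $\mathcal E(1)$. Then there is an instance in $\mathcal E(1)$ with a unique optimal action on which

$$\mathcal R_T\ \ge\ e^{-c_pC^q}\,\frac Km\,H_{\ln} \tag{5}$$

where $c_p$ depends only on $p$. For $p=2$, the statement also holds with $\mathcal E(1)$ replaced throughout by the instances with rewards in $[-1,1]$.

The proof uses laws $P_0$ and $P_\mu$ with means $0$ and $\mu:=100w\le1/2$. For $p<2$, let $P_0$ be the point mass at zero. Following [3], let $P_\mu$ put mass $\mu^q$ at $\mu^{1-q}$ and the rest at zero. For $p=2$, let both laws be supported on $\{-1,1\}$. In each case the $p$th moments are at most one, and

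$$\mathrm{KL}(P_0\|P_\mu)\le-\ln(1-\mu^q)\le2\mu^q. \tag{6}$$

To absorb ties, call the pair $(I_{t,a},-a)$ the *score* of $a$, and order pairs lexicographically. Put $\ell:=\lfloor2N\rfloor$ and $t_0:=\lceil T/2\rceil$. Given a pair $x$, let $\pi_{a,s}$ be the probability, over the fresh draw, that the score of $a$ is at least $x$ when computed in round $t_0$ from its seed and its first $s$ rewards. Define

$$W_a:=\sum_{s=0}^{\ell}1/\pi_{a,s}\in(0,\infty]. \tag{7}$$

This is the expected time that $a$ needs to beat the fixed score $x$ a total of $\ell+1$ times. Sums of this kind come from the analysis of Thompson sampling [16].

Call an action with constant reward $r$ a *holder* if its seed has the following property. In every round, and after any number $s<T/2$ of selections, its score is at least $x$ with probability at least $\gamma$.

*Lemma 1:* Under the hypotheses of Theorem 1, there are a pair $x$, a reward $r\in\{96w,99w\}$, and an action $a$ such that:

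1) every action with constant reward $r$ is a holder with probability at least $1/2$;
2) $\mathbb P(W_a\ge T/64)\ge1/10$ when the rewards of $a$ have law $P_0$.

The proof is in Appendix A. A minimax optimal policy cannot afford many more than $N$ selections for each of $K-1$ close competitors, so a typical competitor must stall. Its index cannot tell whether the other competitors are present. Appendix B therefore removes most of them and makes the stalled action optimal, which proves Theorem 1. It also proves the following consequences.

*Corollary 1:* A minimax optimal family has overhead

1) $\Omega(K)$ if it consists of deterministic clock-free index policies;
2) $\Omega(2^{-B}K/\ln K)$ if it consists of clock-free index policies with at most $B=B(K)$ fresh fair bits per action and round;
3) $\Omega(K)$ if it is MR-APE with fixed hyperparameters and a perturbation in $[0,1]$, and $\Omega(K/\ln K)$ if the perturbation is instead symmetric on $[-1,1]$.

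*Corollary 2:* Suppose that a family of deterministic clock-free index policies has overhead $K^{1-\varepsilon}$ for a fixed $\varepsilon\in(0,1)$. Then its worst-case regret on $\mathcal E(1)$ at $T=K^4$ is $\Omega\big((K\ln K)^{1-1/p}T^{1/p}\big)$.

## IV. Minimax Optimal Strategy With Polylogarithmic Overhead

Theorem 1 suggests what a better perturbation should do. At some sample sizes, it should be pessimistic with probability close to one.

### A. Robust Upper Confidence Bound

We use the $p$-robust estimator of Lee *et al.* [5], with its constants set to one. For the first $n$ rewards $R_{a,1},\dots,R_{a,n}$ of action $a$, let

$$\hat r_{a,n}:=n^{-1/q}\sum_{k=1}^n\psi\big(R_{a,k}/n^{1/p}\big),\qquad \psi(x):=\operatorname{sgn}(x)\ln(1+|x|+|x|^p).$$

*Lemma 2 (after [5]):* On $\mathcal E(\nu)$, for either sign and all $x\ge0$,

$$\mathbb P\big(\pm(\hat r_{a,n}-r_a)\ge x\big)\le e^{\nu}\exp(-xn^{1/q}). \tag{8}$$

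Set $L:=\ln(eK)$, $\lambda:=L^{pq}$, and $n_0:=N/L^p$. Let $n_1$ be the smallest power of two with $n_1\ge NL^q$. For $n\ge1$, let $\bar n$ be the largest power of two not exceeding $n$. Define $U_a(0):=+\infty$ and

$$U_a(n):=\hat r_{a,\bar n}+\frac{\kappa(\bar n)}{\bar n^{1/q}},\qquad
\kappa(k):=\begin{cases}\ln_+(N/k),& n_0\le k<n_1\\ \ln_+(T/k),&\text{otherwise.}\end{cases} \tag{9}$$

Thus the narrow width of [1] and [2] is used only for sample sizes near $T/K$.

### B. Yielding Perturbed Exploration

An action that has been selected $n$ times is *waiting* if $n_1\le n<2n_1$. For these $n$, define

$$\rho(n):=\max(2n_1-n,\ n_1/K),\qquad d(n):=6L^p\eta+4\eta\log_2\frac{n_1}{\rho(n)}. \tag{10}$$

Set $d(n):=0$ for all other $n$. Then $0\le d(n)\le D:=12L^p\eta$.

**Algorithm 1** Yielding Perturbed Exploration

**Input:** $p$, $K$, $T$, and $\gamma\in[\min(1,\lambda/K),\,1]$. In each round $t=1,\dots,T$:

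1. Draw $G_{t,a}\sim\mathrm{Bernoulli}(\gamma)$ independently for all $a$.
2. Set $I_{t,a}:=U_a(n_a(t-1))-(1-G_{t,a})\,d(n_a(t-1))$.
3. Select the action with the largest index and observe its reward.

Algorithm 1 is clock-free, satisfies Assumption 1, and does not use $\nu$.

A waiting action steps back, which revives competitors that were dropped too early. If there are few competitors, they are sampled until their estimates are reliable. If there are many, the coin carries the waiting action forward and caps the cost.

A constant penalty would create a new difficulty. The first action to finish waiting would outrank those still waiting, and the optimal action could be delayed for about $n_1/\gamma$ rounds. The logarithmic term in (10) prevents this. Except through its coin, an action can approach the end of its wait only if the optimal action is comparably close to its own end.

### C. Theoretical Analysis

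In this section and in Appendices C and D, the instance lies in $\mathcal E(\nu)$, and implicit constants depend only on $p$ and $\nu$.

Write $U_{t,a}:=U_a(n_a(t-1))$. A round that selects an action $a$ with $\Delta_a>0$ has exactly one of three types.

1) *Overestimated:* $U_{t,a}\ge r_a+\Delta_a/2$.
2) *Underestimated:* $U_{t,a}<r_a+\Delta_a/2$ and $U_{t,\star}\le U_{t,a}$.
3) *Yielded:* $U_{t,a}<r_a+\Delta_a/2$ and $U_{t,\star}>U_{t,a}$.

The first two types are handled as in the analysis of MOSS [2]. Define

$$Z:=\max_{1\le n\le T}(r_\star-U_\star(n))_+,\qquad Z':=\max_{n_1\le n\le T}(r_\star-U_\star(n))_+$$

where an empty maximum is zero. Let $V_a$ be the number of $n\in\{0,\dots,T-1\}$ with $U_a(n)\ge r_a+\Delta_a/2$. At most $V_a$ overestimated rounds select $a$. Since $U_{t,a}\ge I_{t,a}\ge I_{t,\star}\ge U_{t,\star}-D$ for the selected action,

$$\Delta_{a_t}<2Z\ \text{ in underestimated rounds},\qquad \Delta_{a_t}<2(Z+D)\ \text{ in yielded rounds}. \tag{11}$$

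*Lemma 3:* For all $x>0$, we have $\mathbb P(Z>x)=O(K/(Tx^q))$ and $\mathbb P(Z'>x)=O(1/(Tx^q))$. For $x\ge2L^p\eta$, we also have $\mathbb P(Z>x)=O(1/(Tx^q))$.

*Lemma 4:* If $\Delta_a>0$, then $\mathbb E[V_a]=O(\ln_+^q(T\Delta_a^q)\Delta_a^{-q})$. If $\Delta_a>4\eta$, then $\Delta_a\mathbb E[V_a]=O(N\eta)$.

The next two lemmas control the perturbation. Draw an infinite reward sequence for each action in advance. Let $\mathcal F_t$ be generated by all these sequences, all seeds, and the draws of the first $t$ rounds.

*Lemma 5:* Let $\sigma\le T$ be a stopping time. Given $\mathcal F_\sigma$, the expected number of yielded rounds after $\sigma$ is at most $\min\{n_1,(2n_1-n_\star(\sigma))_+\}/\gamma$.

Let $\tau$ be the first round at the end of which some action has $2n_1$ selections, with $\tau:=T$ if there is none. Define

$$M:=\max_a\sum_{t\le\tau}G_{t,a},\qquad E:=\{Z\le2L^p\eta\}\cap\{|\hat r_{a,n_1}-r_a|<2\eta\text{ for all }a\}.$$

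*Lemma 6:* We have $\mathbb P(E^c)=O(1/K)$ and $\mathbb E[M]\le2\gamma\mathbb E[\tau]+\ln K$. On the event $E\cap\{M<n_1\}\cap\{\tau<T\}$,

$$n_\star(\tau)\ge n_1\qquad\text{and}\qquad 2n_1-n_\star(\tau)\le2(M+1+n_1/K). \tag{12}$$

The factor $\gamma$ in Lemma 6 cancels the factor $1/\gamma$ in Lemma 5. Hence the main part of the delay of the optimal action is proportional to the time already spent on its competitors. In this way the policy adapts to their number, although no index contains that number.

*1) Gap-Dependent Regret Bound:* Appendix C proves Lemmas 2–6 and combines them as follows.

*Theorem 2:* For all $T\ge K\ge2$ and $\gamma\in[\min(1,\lambda/K),1]$, Algorithm 1 satisfies

$$\mathcal R_T=O\big(H_{\ln}+\gamma K\lambda\,H\big)\quad\text{on }\mathcal E(\nu). \tag{13}$$

For $\gamma=1$, it also satisfies $\mathcal R_T=O(H_{\ln}+KH)$. For $\gamma=\min(1,\lambda/K)$, (13) gives

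$$\mathcal R_T=O\left(\sum_{a\ne\star}\frac{\ln_+\!\big(\frac TK\Delta_a^{p/(p-1)}\big)^{p/(p-1)}+(\ln (eK))^{2p^2/(p-1)}}{\Delta_a^{1/(p-1)}}\right). \tag{14}$$

*2) Gap-Independent Regret Bound:* The perturbation does not change the worst-case order. The proof is in Appendix D.

*Theorem 3:* For all $T\ge K\ge2$ and $\gamma\in[\min(1,\lambda/K),1]$, Algorithm 1 satisfies $\mathcal R_T=O(K^{1-1/p}T^{1/p})$ on $\mathcal E(\nu)$.

*3) Comparison Between Deterministic and Perturbed Indices:* A Bernoulli variable with parameter $2^{-B}$ uses $B$ fair bits. Corollary 1 and Theorems 2 and 3 therefore give the following.

*Corollary 3:* Consider minimax optimal families of clock-free index policies with at most $B$ fresh fair bits per action and round. For $B=0$, the best overhead is $\Theta(K)$. For $2^B\le K/\lambda$, it lies between

$$\Omega\!\left(\frac{K}{2^B\ln K}\right)\qquad\text{and}\qquad O\!\left(\frac{K(\ln K)^{pq}}{2^B}\right). \tag{15}$$

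In particular, a polylogarithmic overhead is attainable if and only if $B\ge\log_2K-O(\ln\ln K)$.

## V. Conclusion

No deterministic clock-free index can remove the factor $K$ from the bounds of [1] while keeping minimax optimality. Independent perturbations can reduce it to a power of $\ln K$, and (15) describes the intermediate cases.

The gain is asymptotic in $K$. The power in (14) is eight when $p=2$, and we make no empirical claim. As in [1], our constants grow exponentially with $\nu$. The lower bound does not cover policies that share counts or randomness between actions, or whose indices decrease with the round. The exact power of $\ln K$ in (15) remains open.

## Appendix A: Proof of Lemma 1

In the *test instance* for an action $b$, that action pays the constant $96w$ and all others have law $P_0$. Let $S$ be the number of rounds in which $b$ is not selected. The regret is $96w\,\mathbb E[S]\le wT$, so

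$$\mathbb E[S]\le T/96. \tag{16}$$

*Under Assumption 1.* Take $r=96w$. Given the seed and history of an action, let its *top score* be the score formed from the essential supremum of its index. Let $f_b$ be the minimum top score of $b$ over the histories consisting of $s<T/2$ copies of $r$. It is a function of $\omega_b$. Choose a median of each $f_b$, and let $x$ be the smallest of these medians. Every action $b$ then has $f_b\ge x$ with probability at least $1/2$, which proves 1).

Run the test instance for the action $b$ whose median is $x$. By (16), with probability at least $1/2-1/48$ we have both $f_b\le x$ and $S\le T/2$. On this event, $b$ is selected at every count $s<T/2$, including the count that attains $f_b$. In that round, all other scores are below $x$.

Call an action other than $b$ *open* in a round if its current top score is at least $x$. If at least $m$ actions are open, the conditional probability that all their scores are below $x$ is at most $(1-\gamma)^m\le1/(4T)$. Take a union bound over the rounds. With probability at least $1/2-1/48-1/4>1/5$, we have $S\le T/2$ and there is a round with fewer than $m$ open actions.

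Since $\ell+1>2T/K$, at most $K/4$ actions other than $b$ are then selected more than $\ell$ times. In the round just found, at least

$$(K-1)-K/4-(m-1)\ge K/2$$

actions other than $b$ have count at most $\ell$ and are not open. Each of them has $W_a=\infty$. Hence $\sum_{a\ne b}\mathbb P(W_a=\infty)\ge K/10$, and some $a$ satisfies 2).

*Under Assumption 2.* Take $r=99w$ and $x=(98w,-K)$. A score is at least $x$ exactly when the index is at least $98w$. The first part of (4) gives 1).

Run the test instance for $b=1$. Call round $t$ *late* if $t\ge t_0$ and $n_b(t-1)\ge T/4$. In a late round, $I_{t,b}\le97w$ with conditional probability at least $1/2$. Call a late round *quiet* if, given $\mathcal F_{t-1}$, all indices other than that of $b$ are below $98w$ with probability at least $1/2$.

In a late round that is not quiet, $b$ loses with conditional probability at least $1/4$. By (16), the expected number of such rounds is at most $T/24$. Also by (16), some $a\ne b$ has $\mathbb E[n_a(T)]\le N/48$. By Markov's inequality, the following three events fail with probabilities at most $1/6$, $1/12$, and $1/96$, respectively:

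- at most $T/4$ late rounds are not quiet;
- $S\le T/8$;
- $n_a(T)\le\ell$.

If $S\le T/8$, all rounds $t\ge t_0$ are late, and there are at least $T/2$ of them. Let $Q$ count the quiet rounds with $n_a(t-1)\le\ell$. We conclude that $\mathbb P(Q\ge T/4)\ge1/2$.

Consider a quiet round with $n_a(t-1)=s$. By monotonicity in $t$ and independence of the draws, $a$ is selected with conditional probability at least $\pi_{a,s}/4$. It is selected at most once at each count, so $\mathbb E[Q\mid\mathcal F_0]\le4W_a$. Since $W_a$ is $\mathcal F_0$-measurable,

$$\mathbb P(Q\ge T/4,\ W_a<T/64)\le\frac{4(T/64)}{T/4}=\frac14.$$

Therefore $\mathbb P(W_a\ge T/64)\ge1/4$, which proves 2). □

## Appendix B: Proofs of Theorem 1 and Corollaries 1 and 2

*Proof of Theorem 1:* Take $x$, $r$, and $a$ from Lemma 1. Give $a$ the law $P_\mu$, give $2m$ other actions the constant reward $r$, and give the rest the constant reward $-1$. Then $a$ is uniquely optimal. The $2m$ competitors have gaps in $[w,4w]$, and the remaining gaps lie in $[1,2]$.

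The event $A:=\{W_a\ge T/64\}$ depends only on $\omega_a$ and the first $\ell$ rewards of $a$. Let $\alpha_0\ge1/10$ and $\alpha$ be its probabilities under $P_0$ and $P_\mu$. The data-processing inequality, used as in [17], and (6) give

$$\alpha_0\ln(1/\alpha)-\ln2\le\ell\,\mathrm{KL}(P_0\|P_\mu)\le4(100C)^q.$$

Hence $\alpha\ge2^{-10}\exp(-40(100C)^q)$. Independently of $A$, at least $m$ of the $2m$ competitors are holders with probability at least $1/2$. Condition on seeds and reward sequences for which both events occur.

Generate the fresh draws of $a$ from an i.i.d. uniform array $(v_{s,j})$, using $v_{s,j}$ in the $j$th round that starts with $a$ at count $s$. This does not change the law of the process. Let $J_s$ be the first $j$ for which the score computed from the first $s$ rewards, round $t_0$, and $v_{s,j}$ is at least $x$.

The $J_s$ are independent geometric variables with means $1/\pi_{a,s}$. If $W_a<\infty$, the sum $J:=\sum_{s\le\ell}J_s$ has mean $W_a$ and second moment at most $2W_a^2$. The Paley–Zygmund inequality then gives $\mathbb P(J\ge T/128)\ge1/8$. If $W_a=\infty$, then $J=\infty$ almost surely.

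Now condition also on the array. In each round $t\le t_0$, every holder has count below $T/2$. So with probability at least $1-T(1-\gamma)^m\ge3/4$, each of these rounds has a holder whose score is at least $x$. On that event, $a$ can be selected in these rounds only with a score of at least $x$. By monotonicity in $t$, it must then spend at least $J_s$ rounds at count $s$ in order to leave that count.

If also $J\ge T/128$, then $a$ is selected at most $\ell+1\le3T/K\le T/256$ times in the first $\lceil T/128\rceil$ rounds. Every other selection costs at least $w\ge\eta$. Thus

$$\mathcal R_T\ge\alpha\cdot\frac12\cdot\frac18\cdot\frac34\cdot\frac{T\eta}{256}\ge2^{-13}\alpha K\eta^{1-q}. \tag{17}$$

Finally, $K\le N^{1/3}$ and $\eta^{1-q}=N^{1/p}\ge N^{1/2}$. Hence, with a constant depending only on $p$,

$$H_{\ln}\le2m\ln_+^q\big((4C)^q\big)\eta^{1-q}+K\ln_+^q(2^qN)=O\big(mC^q\eta^{1-q}\big).$$

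Together with (17) and $C\ge1$, this proves (5). For $p=2$, every instance used has rewards in $[-1,1]$. □

*Proof of Corollary 1:* Fix a valid minimax constant $C\ge1$, take $T=K^4$, and let $K$ be large. Then $m=O(\ln K/\gamma)$. If $m>K/4$, then $\Lambda\ge1=\Omega(K/m)$. Otherwise, (2) gives $\mathcal R_T=O(\Lambda H_{\ln})$, and (5) again gives $\Lambda=\Omega(K/m)$. Parts 1) and 2) follow from Assumption 1.

For 3), the index of MR-APE is $+\infty$ before the first selection. After $s\ge1$ selections, it is an estimate plus $(1+\epsilon)c\ln_+(N/s)s^{-1/q}G$, where $c$ and $\epsilon$ are the hyperparameters and $G\in[-1,1]$. On $s$ copies of $r\ge0$, the estimate is

$$y\ln\big(1+r/y+b_p(r/y)^p\big),\qquad y=cs^{1/p}\ge c$$

with a constant $b_p>0$. For $z\ge0$, we have $z-z^p\le\ln(1+z+b_pz^p)\le z+b_pz^p$. So the estimate is $r+O(r^p)=r+o(w)$, uniformly in $s$ and $r\in[0,100w]$. For $s\ge T/4$, the perturbation term is $O(T^{-1/q})=o(w)$. Thus Assumption 2 holds for large $K$, with $\gamma=1$ if $G\ge0$ and with $\gamma=1/2$ if $G$ is symmetric. □

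*Proof of Corollary 2:* Let $C$ be the larger of $1$ and the worst-case value of $\mathcal R_T/(T\eta)$ at $T=K^4$. If $C\eta>1/200$, then $C>K^{3/q}/200$. Otherwise, (2) and (5) with $m=1$ give $e^{-c_pC^q}K=O(K^{1-\varepsilon})$. In both cases $C=\Omega((\ln K)^{1/q})$. □

## Appendix C: Proofs for Theorem 2

We use three elementary facts. First, for $x>0$,

$$\sum_{k\in\{1,2,4,\dots\}}ke^{-xk^{1/q}}\le2\int_0^\infty e^{-xs^{1/q}}ds=2\Gamma(q+1)x^{-q}. \tag{18}$$

Second, if $\mathbb P(Y>x)\le\theta x^{-q}$ for all $x\ge y>0$, then

$$\mathbb E\big[Y\,\mathbb I[Y>y]\big]\le p\,\theta y^{1-q}. \tag{19}$$

Third, $\lambda=O(K)$ and every gap is at most $2\nu^{1/p}$. Hence

$$L^q\le\lambda=O(\gamma K),\qquad K=O(H). \tag{20}$$

*Proof of Lemma 2:* For $z\ge0$, we have $z^2\le2z^p+z^{2p}$, so $(1+z+z^p)(1-z+z^p)\ge1$. It follows that $e^{\pm\psi(x)}\le1\pm x+|x|^p$ for all real $x$. By independence, $\mathbb E\exp(\pm n^{1/q}(\hat r_{a,n}-r_a))\le e^\nu$. Apply Markov's inequality. □

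*Proof of Lemma 3:* For a power of two $k$, (8) gives

$$\mathbb P(r_\star-U_\star(k)>x)\le e^\nu e^{-\kappa(k)}e^{-xk^{1/q}}.$$

We always have $e^{-\kappa(k)}\le Kk/T$, and $e^{-\kappa(k)}\le k/T$ outside $[n_0,n_1)$. A union bound and (18) give the first two claims.

If $k\ge n_0$ and $x\ge2L^p\eta$, then $xk^{1/q}/2\ge L^{p-p/q}=L$, so $Ke^{-xk^{1/q}/2}\le1$. For such $x$, every term of the union bound is therefore at most $e^\nu(k/T)e^{-xk^{1/q}/2}$. Apply (18) again. □

*Proof of Lemma 4:* If $n\ge1$ is counted by $V_a$, then $\hat r_{a,\bar n}-r_a\ge\Delta_a/4$ or $\kappa(\bar n)\bar n^{-1/q}\ge\Delta_a/4$. By (8) and (18), the expected number of $n$ of the first kind is $O(\Delta_a^{-q})$. The term $n=0$ contributes $1=O(\Delta_a^{-q})$.

If the second kind occurs, let $k\le T$ be the largest power of two with $\kappa(k)k^{-1/q}\ge\Delta_a/4$. There are fewer than $2k$ values of $n$ of this kind. Either $k\le\Delta_a^{-q}$ or $\kappa(k)\le\ln_+(T\Delta_a^q)$. In both cases $k\le(4\ln_+(T\Delta_a^q)/\Delta_a)^q$, which proves the first claim.

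Now let $\Delta_a>4\eta$, so that $\Delta_a^{1-q}\le\eta^{1-q}=N\eta$. We have $\kappa(j)=1$ for $N\le j<n_1$, and $\kappa(j)\le L$ for $j\ge n_1$. Therefore

$$\kappa(j)j^{-1/q}\le\eta\qquad\text{for all }j\ge N \tag{21}$$

and so $k<N$. Moreover, $\kappa(k)\le\ln_+(N/k)+L\,\mathbb I[k<n_0]$. It follows that

$$\Delta_ak\le4\kappa(k)k^{1/p}\le4\ln_+(N/k)k^{1/p}+4Ln_0^{1/p}=O(N^{1/p})=O(N\eta).\qquad□$$

*Proof of Lemma 5:* Call round $t$ *available* if $\star$ is waiting and all other indices are strictly below $U_{t,\star}$. In a yielded round, the largest index is at most $U_{t,a_t}<U_{t,\star}$. Hence $\star$ is penalized, and the round is available.

Availability is determined by $\mathcal F_{t-1}$ and the coins of the other actions, so it is independent of $G_{t,\star}$. In an available round with $G_{t,\star}=1$, the action $\star$ is selected while waiting. After $\sigma$, this can happen at most $\min\{n_1,(2n_1-n_\star(\sigma))_+\}$ times. Taking conditional expectations proves the claim. □

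*Proof of Lemma 6:* Since $T\eta^q=K$ and $\eta n_1^{1/q}\ge L$, Lemma 3 and (8) give

$$\mathbb P(E^c)\le O(1/K)+2Ke^{\nu-2L}=O(1/K).$$

For each $a$, the process $\exp(\sum_{t\le s}G_{t,a}-2\gamma s)$ is a supermartingale in $s$. Stopping at $\tau$ and summing over $a$ gives $\mathbb E\exp(M-2\gamma\tau)\le K$. Jensen's inequality gives the bound on $\mathbb E[M]$.

Suppose that $E$ holds, $M<n_1$, and $\tau<T$. Let $b$ be the action with $n_b(\tau)=2n_1$. If $b=\star$, then (12) is immediate, so assume $b\ne\star$.

The action $b$ was selected $n_1>M$ times while waiting, so at least one of these selections had $G_{t,b}=0$. Let $t\le\tau$ be the last such round, and put $i:=n_b(t-1)$ and $j:=n_\star(t-1)<2n_1$. The remaining $2n_1-i-1$ selections of $b$ up to $\tau$ all had coin value one. Thus

$$\rho(i)\le M+1+n_1/K.$$

By $E$, (10), and (21),

$$I_{t,b}\le r_\star+3\eta-6L^p\eta<r_\star-2L^p\eta\le U_{t,\star}.$$

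Since $b$ was selected, $\star$ must have been penalized, so $j\ge n_1$. Both actions therefore use sample size $n_1$ in (9). Their bonuses cancel, and $E$ gives $U_{t,b}-U_{t,\star}<4\eta$. From $I_{t,b}\ge I_{t,\star}$ we obtain

$$4\eta\log_2\frac{\rho(j)}{\rho(i)}=d(i)-d(j)\le U_{t,b}-U_{t,\star}<4\eta.$$

Hence $2n_1-n_\star(\tau)\le\rho(j)\le2\rho(i)$, which proves (12). □

*Proof of Theorem 2:* We may assume that the optimal action is unique. Let $\Delta$ be the smallest positive gap, so that $\Delta^{1-q}\le H$. We split the regret into four parts.

*Overestimated rounds.* We have $\ln_+(T\Delta_a^q)\le\ln_+(N\Delta_a^q)+L$. By Lemma 4, these rounds cost $O(H_{\ln}+L^qH)$.

*Other rounds with $\Delta_{a_t}\ge4D$.* By (11), each such round has $Z>\Delta_{a_t}/4\ge\max(D,\Delta/4)$. By Lemma 3 and (19), they cost at most

$$4T\,\mathbb E\big[Z\,\mathbb I[Z>\max(D,\Delta/4)]\big]=O(H).$$

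*Underestimated rounds with $n_\star(t-1)\ge n_1$.* Here $Z'>\Delta_{a_t}/2$. They cost at most $2T\,\mathbb E[Z'\,\mathbb I[Z'>\Delta/2]]=O(H)$.

*Remaining rounds.* Let $X$ be the number of remaining rounds with positive regret. Each has $\Delta_{a_t}<4D$, and each is yielded or has $n_\star(t-1)<n_1$. Let $k$ be the number of suboptimal actions with gap below $4D$. If $k=0$, then $X=0$, so assume $k\ge1$. We have $kD^{1-q}=O(H)$ and $n_1D^q=O(L^q\lambda)$, so

$$Dn_1k=O(L^q\lambda H). \tag{22}$$

We first bound $\mathbb E[\tau]$. Every action is selected at most $2n_1$ times up to $\tau$. An action with $\Delta_a\ge4D$ is selected at most $V_a+T\,\mathbb I[Z>\Delta_a/4]$ times in total. Lemmas 3 and 4 give

$$\mathbb E[\tau]\le2n_1(k+1)+O\Big(\sum_{a:\Delta_a\ge4D}\ln_+^q(T\Delta_a^q)\,\Delta_a^{-q}\Big).$$

For a term of this sum, put $y:=\Delta_a/D\ge4$. Since $TD^q=12^q\lambda K$, we have $\ln_+(T\Delta_a^q)=O(L+\ln y)$. Hence $\ln_+^q(T\Delta_a^q)/y=O(L^q)$. Together with (22), this shows

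$$D\,\mathbb E[\tau]=O(L^q\lambda H). \tag{23}$$

The event $E\cap\{M<n_1\}$ belongs to $\mathcal F_\tau$. On it, (12) shows that every round after $\tau$ counted by $X$ is yielded. Off it, we use $X\le T$. Lemmas 5 and 6 and Markov's inequality give

$$\mathbb E[X]\le\mathbb E[\tau]+\frac2\gamma\Big(\mathbb E[M]+1+\frac{n_1}K\Big)+T\Big(\mathbb P(E^c)+\frac{\mathbb E[M]}{n_1}\Big).$$

By (20) and the definition of $n_1$, both $1/\gamma$ and $T/n_1$ are $O(K/L^q)$. Also $T\,\mathbb P(E^c)=O(n_1)$. Substituting the bound on $\mathbb E[M]$ yields

$$\mathbb E[X]=O\big(\gamma KL^{-q}\,\mathbb E[\tau]+n_1+K\big).$$

Each round counted by $X$ costs at most $\min(4D,2\nu^{1/p})$. By (20), (22), and (23), their total cost is

$$O\big(\gamma KL^{-q}D\,\mathbb E[\tau]+Dn_1+K\big)=O(\gamma K\lambda H).$$

Adding the four parts proves (13). For $\gamma=\min(1,\lambda/K)$ we have $\gamma K\le\lambda$, which gives (14).

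If $\gamma=1$, no round is yielded. By the first bound of Lemma 3 and (19), the underestimated rounds cost at most $2T\,\mathbb E[Z\,\mathbb I[Z>\Delta/2]]=O(KH)$. Since $L^q=O(K)$, the regret is $O(H_{\ln}+KH)$. □

## Appendix D: Proof of Theorem 3

By Lemma 4, the overestimated rounds cost at most $4T\eta+O(KN\eta)=O(T\eta)$. Lemma 3 gives $\mathbb P(Z>x)=O((\eta/x)^q)$, and hence $\mathbb E[Z]=O(\eta)$. By (11) and Lemma 5 with $\sigma=0$, all other rounds cost at most

$$2T\,\mathbb E[Z]+\frac{2Dn_1}{\gamma}\le O(T\eta)+\frac{48L^{p+q}N\eta}{\gamma}=O(T\eta)+\frac{48\lambda}{\gamma K}\,T\eta.$$

This is $O(T\eta)$ by (20). □
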